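# Sublinear Estimation of Learnability in Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, the risk of the best predictor can sometimes be estimated from far fewer examples than it takes to find a good one. Kong and Valiant asked whether this extends beyond the squared loss, and what it requires in classification. We answer both questions for convex Lipschitz losses, with arbitrary labels and unknown covariance. Suppose that the one-dimensional projections of the covariates in $\mathbb R^d$ have $L^p$ norm at most $M_p$. Then the optimal risk over the unit ball can be estimated to every fixed accuracy $\epsilon$ from $d^{1-\gamma(\epsilon)}$ examples, for some $\gamma(\epsilon)>0$, if and only if $\sum_p 1/M_p=\infty$. This criterion is the same for the hinge loss, the logistic loss and every other Lipschitz convex classification loss. The size of the saving depends on the loss. For the hinge loss and subgaussian data, we show that $\gamma(\epsilon)=\exp(-\epsilon^{-\Theta(1)})$, which is exponentially smaller than in least squares. As an application, halfspaces can be tested from a sublinear number of random examples under every isotropic log-concave distribution and on the Boolean cube.

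## 1 Introduction

It can be much cheaper to discover that a good prediction rule exists than to find it. In linear regression with isotropic covariates in $\mathbb R^d$, learning takes order $d$ examples, yet order $\sqrt d$ examples reveal the risk of the best linear rule [12, 16, 23]. A small sample can therefore indicate whether a large one is worth collecting.

Kong and Valiant [16] called this task *estimating learnability*. They showed that, in a linear model, a polynomial saving survives when the covariance is unknown. Their estimators exploit the closed form of the least squares solution. For classification, they assumed gaussian covariates and labels that follow a logistic model. They left general loss functions as an open problem, and suggested that strong results for classification would need stringent assumptions on both the covariates and the labels.

We study this problem for the losses that are used to train linear classifiers. Given a convex Lipschitz loss, such as the hinge loss or the logistic loss, the aim is to estimate the smallest expected loss of a linear rule of bounded norm. We place no assumption on the labels. Of the covariates we know only an upper bound $M_p$ on the $L^p$ norm of each one-dimensional projection.

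Our main theorem says exactly when a polynomial saving is possible. If $\sum_p1/M_p$ diverges, then every fixed accuracy can be reached with $d^{1-\gamma}$ examples, for some $\gamma>0$, in time linear in the size of the data. If the series converges, then some fixed accuracy requires $d^{1-o(1)}$ examples, whatever the estimator. Divergence of this series is Carleman's condition from the moment problem. It holds for exponential tails and fails for stretched exponential tails.

The exponent $\gamma$ behaves quite differently from its counterpart in regression. For least squares with a well-conditioned covariance, it is of order $1/\log(1/\epsilon)$ at accuracy $\epsilon$ [16]. For the hinge loss it is exponentially small in a power of $1/\epsilon$, even when the data are subgaussian and well-conditioned. The cause is the linear part of the hinge. Examples that fall there can cancel correlations that an estimator would use, while leaving the optimal risk unchanged.

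The closest earlier work is [16], which builds on the variance estimators of Dicker [12] and of Verzelen and Gassiat [23]. The recent paper [25] studies the related question of extrapolating the risk of ridge regression. For classification, most of what is known comes from property testing. With label queries, halfspaces can be tested on the cube and under the gaussian distribution at a cost independent of $d$ [20]. With random examples alone, about $\sqrt d$ suffice for gaussian [2] and rotation-invariant [13] distributions. Distribution-free testing needs order $d$ examples, as shown by Chen, Ferreira Pinto, Harms, Patel and Servedio [7], sharpening [4]; see [8] for an intermediate model. To our knowledge, no sublinear tester from random examples was known for general isotropic log-concave distributions or for the cube.

Several of our tools are established. Polynomial approximation and its dual, moment matching, are standard in functional estimation [17, 24], and are used in [16]. Products of independent estimates give unbiased gradients in [6]. Weighted polynomial approximation [19] has been used to learn under log-concave distributions [15], and Bun and Steinke [5] showed that such approximations fail for heavier tails. Their result limits a technique, whereas our lower bounds apply to every estimator. Our constructions hide non-gaussian directions, as in [11]. For the hinge loss, we arrange these directions in a chain like that of Nesterov's lower bound for first-order methods [21], and analyze it with a form of the cavity method [22].

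Section 2 fixes the setting. Section 3 states the characterization and the bounds on the exponent, and Section 4 applies the characterization to testing. Section 5 contains the proofs, with three lemmas deferred to the appendices.

## 2 Definitions and Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $t_+=\max\{t,0\}$.

**Definition 1 (Linear classification).** A *loss* is a convex Lipschitz function $\ell:\mathbb R\to\mathbb R$. It is a *classification loss* if, in addition, $\ell\ge0$ and $\ell'(0)$ exists and is negative. For a random pair $(x,y)\in\mathbb R^d\times\{-1,1\}$, put $z=yx$ and
$$L(\theta)=\mathbb E\,\ell(\theta^\top z),\qquad L^*=\min_{\|\theta\|\le1}L(\theta).$$

The hinge loss $(1-t)_+$ and the logistic loss $\log(1+e^{-t})$ are classification losses. Rescaling $x$ changes the radius, and appending a constant coordinate allows an intercept.

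**Definition 2 (Moment classes).** A *profile* is a nondecreasing sequence $M=(M_p)_{p\ge1}$ of real numbers with $M_p\ge6\sqrt p$. The class $\mathcal P_d(M)$ consists of all distributions of $(x,y)$ such that
$$\|u^\top x\|_p\le M_p\quad\text{for every unit vector $u$ and integer $p\ge1$.}$$
The *well-conditioned* subclass $\mathcal P_d^+(M)$ also requires $\mathbb E\,xx^\top\succeq I/3$.

The lower bound on $M_p$ only ensures that the class has room for gaussian data.

**Definition 3 (Saving).** Fix $\ell$ and $M$. Let $n(d,\epsilon)$ be the least $n\ge1$ for which some function $\hat L$ of $n$ independent examples satisfies $|\hat L-L^*|\le\epsilon$ with probability at least $2/3$, for every distribution in $\mathcal P_d(M)$. The *saving* is
$$\gamma(\epsilon)=1-\limsup_{d\to\infty}\frac{\log n(d,\epsilon)}{\log d}.$$
Define $n^+$ and $\gamma^+$ in the same way for $\mathcal P^+_d(M)$.

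Uniform convergence gives $n(d,\epsilon)=O(d/\epsilon^2)$, so $0\le\gamma(\epsilon)\le\gamma^+(\epsilon)$. No saving is possible for *finding* a nearly optimal $\theta$, since that includes estimating the direction of a gaussian mean.

## 3 Main Results

The first theorem shows that the existence of a saving depends only on the profile.

**Theorem 4.** *Let $M$ be a profile.*

1. *If $\sum_p1/M_p=\infty$, then $\gamma(\epsilon)>0$ for every loss and every $\epsilon>0$. A positive saving is attained by an estimator that uses $O(nd)$ arithmetic operations on $n$ examples.*
2. *If $\sum_p1/M_p<\infty$, then for every classification loss there is an $\epsilon>0$ such that $n^+(d,\epsilon)=d^{1-o(1)}$.*

*Moreover, for every profile and every classification loss, $\gamma^+(\epsilon)\to0$ as $\epsilon\to0$.*

### 3.1 Tails and Accuracy

For $B\ge6$ and $\alpha\ge1/2$, the profile $M_p=Bp^\alpha$ corresponds to tails that decay like $\exp(-t^{1/\alpha})$. It allows a saving at every accuracy if and only if $\alpha\le1$. On a finer scale, $M_p=Bp\log^\beta(p+2)$, with $\beta\ge0$, does so if and only if $\beta\le1$. By comparison, the regression results of [16] need only four moments.

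The next theorem quantifies the saving for subgaussian data.

**Theorem 5.** *Let $M_p=B\sqrt p$ with $B\ge6$. There is a constant $c$, depending only on $B$, such that the following hold for $0<\epsilon<1/c$.*

1. *For every $1$-Lipschitz loss, $\gamma(\epsilon)\ge\exp\left(-c\,\epsilon^{-2}\log(1/\epsilon)\right)$.*
2. *For the hinge loss, $\gamma^+(\epsilon)\le\exp\left(-\epsilon^{-1/4}/c\right)$.*
3. *For the logistic loss, $\gamma^+(\epsilon)\ge\exp\left(-c\log^2(1/\epsilon)\right)$.*

Parts 1 and 2 show that the saving for the hinge loss is $\exp(-\epsilon^{-\Theta(1)})$, with or without a condition on the covariance. Parts 2 and 3 separate the two most common classification losses on the same class of distributions.

The method also removes the gaussian assumption from the classification theorem of [16], at the price of a smaller exponent.

**Corollary 6.** *Suppose that $\sum_p1/M_p=\infty$. Consider the distributions in $\mathcal P_d(M)$ for which $\Pr(y=1\mid x)=1/(1+e^{-\beta^\top x})$ for some $\|\beta\|\le1$. For every $\epsilon>0$ there is a $\gamma>0$ such that their Bayes classification error can be estimated to within $\epsilon$, with probability at least $2/3$, from $O(d^{1-\gamma})$ examples.*

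## 4 Testing halfspaces

A *halfspace* is a function $x\mapsto\operatorname{sign}(w^\top x+w_0)$. Log-concave distributions have exponential tails, so they lie just inside the range of Theorem 4(1).

**Corollary 7.** *For every $\epsilon>0$ there are a $\gamma>0$ and a test that uses $O(d^{1-\gamma})$ random examples and has the following property. Suppose that $x$ has an unknown isotropic log-concave distribution, or is uniform on $\{-1,1\}^d$. With probability at least $2/3$, the test accepts if $y$ is given by a halfspace, and rejects if every halfspace has error at least $\epsilon$.*

*Proof.* Replace $x$ by $\tilde x=(x,1)$ and take $\ell(t)=(1-t/\mu)_+$, with $0<\mu\le1/4$. If every halfspace has error at least $\epsilon$, then $L^*\ge\epsilon$. We show that, for a small enough $\mu$ depending only on $\epsilon$, labels given by a halfspace $f$ have $L^*\le\epsilon/4$. It then suffices to apply Theorem 4(1) with accuracy $\epsilon/4$ and $M_p=6p$. The cube is subgaussian, so it satisfies this profile.

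If $x$ is isotropic log-concave and $\|w\|=1$, then $\|w^\top x\|_p\le2p$ and $w^\top x$ has density at most $1$ [18]. The first fact verifies the profile. If $f$ is constant, then $L^*=0$. Otherwise, scale so that $\|w\|=1$ and take $\theta$ to be the unit vector along $(w,w_0)$. For any $A\ge1$,
$$L^*\le\Pr\left(|w^\top x+w_0|\le\mu\sqrt{1+w_0^2}\right)\le\max\{2\mu(1+A),\,4/A^2\}.$$
The second inequality uses the density bound when $|w_0|\le A$ and Chebyshev's inequality when $|w_0|>A$. Choose $A$ large and then $\mu$ small.

On the cube we use the robust form of Chow's theorem [9]. It states that there is a function $\omega$, independent of $d$ and with $\omega(\mu)\to0$ as $\mu\to0$, such that for every halfspace $f$ and every $h:\{-1,1\}^d\to[-1,1]$,
$$\|\mathbb E[(f-h)\tilde x]\|\le\mu\quad\Longrightarrow\quad\mathbb E|f-h|\le\omega(\mu).$$
By the minimax theorem,
$$L^*=\max_{\alpha:\{-1,1\}^d\to[0,1]}\left(\mathbb E\alpha-\|\mathbb E[\alpha f\tilde x]\|/\mu\right).$$
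Since $L^*\ge0$, a maximizer has $\|\mathbb E[\alpha f\tilde x]\|\le\mu$. Taking $h=(1-\alpha)f$ gives $L^*\le\mathbb E\alpha\le\omega(\mu)$. ∎

## 5 Proof

The letter $c$ denotes constants that depend only on $M$. The letter $C$ denotes constants that may also depend on the loss, the accuracy, the order of a moment and the fixed parameters of a construction. Neither depends on the dimension, the sample size or the unknown distribution.

### Outline

For the upper bounds, we run a fixed number of steps of gradient descent on the *population* risk, with every nonlinear function replaced by a polynomial. Carleman's condition lets one choice of polynomials serve the whole class. We then simulate this iteration with unbiased estimates. Their Euclidean errors are huge, but their errors in each fixed direction are tiny, and that property survives every step.

For the lower bounds, we hide a few informative directions among many directions of isotropic noise. A sample of size $n\ll d$ determines a hidden direction so poorly that only low moments of the data along it can be detected. When Carleman's condition fails, all of these moments can be matched. For the hinge loss we use a chain of directions, in which the overlap between two posterior samples is cubed at each link.

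### Polynomial gradient descent

The following lemma is proved in Appendix A.

**Lemma 8.** *Suppose that $\sum_p1/M_p=\infty$. For every Lipschitz $f:\mathbb R\to\mathbb R$ and $0<\delta<1$, there is a polynomial $\pi$ such that $\|f(s)-\pi(s)\|_2\le\delta$ for every random variable $s$ that satisfies $\|s\|_p\le2M_p$ for all $p$. If $M_p=B\sqrt p$ and $f$ is $1$-Lipschitz, then degree $c\delta^{-2}$ suffices.*

The lemma applies to $s=\theta^\top z$ whenever $\|\theta\|\le2$.

**Lemma 9.** *Suppose that $\sum_p1/M_p=\infty$, that $\ell$ is $1$-Lipschitz, and that $0<\epsilon<1/2$. There are positive integers $T,q$ and polynomials $\pi_1,\pi_2$ of degree at most $q$ such that, for every $d$ and every distribution in $\mathcal P_d(M)$, the iteration*
$$\theta_0=0,\qquad w_t=\theta_t-\mathbb E\left[z\,\pi_1(\theta_t^\top z)\right],\qquad\theta_{t+1}=\pi_2(\|w_t\|^2)\,w_t\tag{1}$$
*satisfies $\|\theta_t\|\le2$ and $\|w_t\|\le4$ for $t\le T$, and $|L(\theta_T)-L^*|\le4\epsilon$.*

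*If $M_p=B\sqrt p$, we can take $q\le c\epsilon^{-8}$ and $T\le c\epsilon^{-2}$. For the logistic loss on $\mathcal P_d^+(M)$, we can take $T\le c\log(1/\epsilon)$.*

*Proof.* Let $\tilde\ell(t)$ be the average of $\ell$ over $[t-\epsilon,t+\epsilon]$. This function is convex, $1$-Lipschitz and within $\epsilon$ of $\ell$, and its derivative is $(1/\epsilon)$-Lipschitz. The corresponding risk $\tilde L$ therefore has a $\kappa$-Lipschitz gradient, where $\kappa=M_2^2/\epsilon$. Also, $\|\nabla\tilde L\|\le M_2\le\kappa$.

Let $F(\theta)$ be the projection of $\theta-\nabla\tilde L(\theta)/\kappa$ onto the unit ball. The map $F$ is nonexpansive. The value of $\tilde L$ at $\bar\theta_t=F^t(0)$ exceeds its minimum over the ball by at most $\kappa/(2t)$ [3, Theorem 3.1]. Thus $T=\lceil\kappa/\epsilon\rceil$ gives $L(\bar\theta_T)\le L^*+3\epsilon$.

Put $\delta=\epsilon/(5TM_2)$. Use Lemma 8 to choose $\pi_1$ so that $\kappa\pi_1$ approximates $\tilde\ell'$ to within $\delta$. Use Jackson's theorem (stated in Appendix A) to choose $\pi_2$, of degree at most $c/\delta$, within $\delta$ of $\min\{1,t^{-1/2}\}$ on $[0,16]$.

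If $\|\theta_t\|\le2$, then the Cauchy–Schwarz inequality shows that $w_t$ is within $M_2\delta/\kappa\le\delta$ of $\theta_t-\nabla\tilde L(\theta_t)/\kappa$. Hence $\|w_t\|\le4$ and $\|\theta_{t+1}-F(\theta_t)\|\le5\delta$. By induction,
$$\|\theta_t-\bar\theta_t\|\le5t\delta\le\epsilon/M_2\le1\qquad(t\le T).$$
Since $L$ is $M_2$-Lipschitz, the first claim follows. In the subgaussian case, $\pi_1$ has degree at most $c(\epsilon\delta)^{-2}\le c\epsilon^{-8}$.

For the logistic loss, take $\tilde\ell=\ell$ and $\kappa=M_2^2$. Let $A=6M_2M_4^2$. On $\mathcal P_d^+(M)$, for $\|\theta\|\le1$ and $\|u\|=1$,
$$u^\top\nabla^2L(\theta)u\ge\ell''(A)\left(\tfrac13-M_4^2\Pr(|\theta^\top z|>A)^{1/2}\right)\ge\ell''(A)/6.$$
So $F$ contracts distances in the unit ball by a factor $1-1/c$, and its fixed point minimizes $L$. Now $T\le c\log(1/\epsilon)$ steps give $L(\bar\theta_T)\le L^*+3\epsilon$, and the rest of the argument is unchanged. ∎

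### Unbiased estimates

We divide the sample into batches of size $N\le d$, and put $\tau=\sqrt{d/N}\ge1$. Call a random vector $\hat\theta$ an *estimate of order $k$* of a fixed vector $\theta$ if $\mathbb E\hat\theta=\theta$ and, for every $p$,
$$\sup_{\|u\|=1}\|u^\top(\hat\theta-\theta)\|_p\le C\tau^k/\sqrt d.$$
An estimate of order $k$ is also one of any higher order, and fixed linear combinations preserve the order. If $\|\theta\|\le4$, then Minkowski's inequality, applied to the sum of the squared coordinates, gives
$$\big\|\,\|\hat\theta\|\,\big\|_p\le C\tau^k.\tag{2}$$

**Lemma 10.** *Let $\hat\theta_1,\hat\theta_2,\ldots$ be independent estimates of order $k$ of $\theta$, where $\|\theta\|\le4$. Let $z_1,\ldots,z_N$ be a fresh batch, and let $j\ge0$.*

1. *$\hat\theta_1\prod_{l=1}^j\hat\theta_{2l}^\top\hat\theta_{2l+1}$ is an estimate of order $(2j+1)k$ of $\|\theta\|^{2j}\theta$.*
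2. *$\frac1N\sum_iz_i\prod_{l=1}^j\hat\theta_l^\top z_i$ is an estimate of order $jk+1$ of $\mathbb E[z(\theta^\top z)^j]$.*
3. *$\frac1N\sum_i\prod_{l=1}^j\hat\theta_l^\top z_i$ is within $C\tau^{jk+1}/\sqrt d$ of $\mathbb E(\theta^\top z)^j$ in $L^2$.*

*Proof.* Let $\Phi$ be an $r$-linear form with $|\Phi(u_1,\ldots,u_r)|\le C\prod_l\|u_l\|$. Replacing one argument at a time gives
$$\Phi(\hat\theta_1,\ldots,\hat\theta_r)-\Phi(\theta,\ldots,\theta)=\sum_{l=1}^rb_l^\top(\hat\theta_l-\theta),\tag{3}$$
where $b_l$ depends only on $\hat\theta_1,\ldots,\hat\theta_{l-1}$ and $\|b_l\|\le C\prod_{i<l}\|\hat\theta_i\|$. Conditioning on $b_l$ and using (2) shows that (3) has mean zero and $L^p$ norm at most $C\tau^{rk}/\sqrt d$.

For Part 1, fix a unit vector $u$ and take $\Phi=(u^\top u_1)\prod_lu_{2l}^\top u_{2l+1}$.

For Part 2, take $\Phi=\mathbb E[(u^\top z)\prod_lu_l^\top z]$, which has norm at most $M_{j+1}^{j+1}$ by Hölder's inequality. Given the $\hat\theta_l$, the inner product of the proposed estimate with $u$ is an average of $N$ independent variables. Each has mean $\Phi(\hat\theta_1,\ldots,\hat\theta_j)$ and $L^p$ norm at most $M_{p(j+1)}^{j+1}\prod_l\|\hat\theta_l\|$. By the Marcinkiewicz–Zygmund inequality and (2), the average differs from its conditional mean by at most
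$$C\tau^{jk}/\sqrt N=C\tau^{jk+1}/\sqrt d$$
in $L^p$. Adding the bound on (3) proves Part 2. Omitting the factor $u^\top z$ proves Part 3. ∎

### Upper bounds

We now prove Theorem 4(1) and Parts 1 and 3 of Theorem 5. By scaling, we may assume that $\ell$ is $1$-Lipschitz. Use Lemma 8 to choose a polynomial $\pi_0$ that approximates $\ell$ to within $\epsilon$, and increase $q$ to its degree if necessary. By Lemma 9,
$$|\mathbb E\,\pi_0(\theta_T^\top z)-L^*|\le5\epsilon.$$

We construct an estimate of $\theta_t$ that has order $k_t$ and uses $k_t$ batches, starting from $k_0=0$. Suppose that the construction is available at step $t$. Run it $q$ times on disjoint data and draw one more batch. By (1) and Lemma 10(2), this gives an estimate of $w_t$ of order $qk_t+1$. By Lemma 10(1), $2q+1$ independent copies of that estimate give an estimate of $\theta_{t+1}$, with
$$k_{t+1}=(2q+1)(qk_t+1).$$

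Finally, let $k=qk_T+1$. Since $k_{t+1}+1\le4q^2(k_t+1)$, we have $k\le(4q^2)^{T+1}$. Lemma 10(3) estimates $\mathbb E\,\pi_0(\theta_T^\top z)$ from $k$ batches, with $L^2$ error at most $C\tau^k/\sqrt d$. For $N=\lceil d^{1-1/(2k)}\rceil$, this error is at most $Cd^{-1/4}$. Therefore
$$\gamma(6\epsilon)\ge\tfrac12(4q^2)^{-(T+1)}.$$
Each batch costs $O(Nd)$ operations. The same argument applies to $\gamma^+$, and the bounds on $q$ and $T$ in Lemma 9 give the stated rates.

For Corollary 6, use the logistic loss. The Bayes error is $\mathbb E\phi(\beta^\top z)$, where $\phi(t)=1/(1+e^{|t|})$. The excess risk $L(\theta_T)-L^*$ is the expected Kullback–Leibler divergence between the label distributions given by $\beta$ and by $\theta_T$. Pinsker's inequality therefore gives
$$|\mathbb E\phi(\theta_T^\top z)-\mathbb E\phi(\beta^\top z)|\le\sqrt{2\epsilon}.$$
It remains to let $\pi_0$ approximate $\phi$ in place of $\ell$, and to rescale $\epsilon$.

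### One hidden direction

In both lower bounds we specify the law of $z$, take $y$ to be an independent uniform sign, and set $x=yz$. An example is then equivalent to an observation of $z$.

We use the usual reduction to testing. Suppose that two priors put mass $1-o(1)$ on distributions in $\mathcal P_d^+(M)$ with $L^*\le V$ and with $L^*\ge V+3\epsilon$, respectively. If the induced laws of $n$ examples are at total variation distance $o(1)$, then $n^+(d,\epsilon)>n$ for all large $d$.

For the first construction, draw $v\sim\mathcal N(0,I/d)$ once. Given a law $\mu$ on $\mathbb R$, generate the examples as
$$z_i=s_iv+g_i,\qquad s_i\sim\mu,\quad g_i\sim\mathcal N(0,I),\tag{4}$$
with all of the $s_i$ and $g_i$ independent.

**Lemma 11.** *Let $K\ge4$ be even. Suppose that $\mu_0$ and $\mu_1$ have finite moments of all orders, and the same moments of orders below $K$. If $n\le d^{1-2/K}$, then the total variation distance between the two laws of $(z_1,\ldots,z_n)$ tends to zero.*

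*Proof.* We change the law of one $s_i$ at a time, and show that each change costs at most $C/d$. When changing $s_i$, reveal $(s_j,z_j)$ for all $j\ne i$. Let $S=\sum_{j\ne i}s_j^2$.

The posterior of $v$ is $\mathcal N(m,\varsigma^2I)$, where $\varsigma^2=1/(d+S)$. Given the $s_j$, the vector $m$ is centered gaussian with covariance $(1/d-\varsigma^2)I\preceq(S/d^2)I$. Hence
$$\mathbb E\|m\|^K\le C(n/d)^{K/2}\le C/d.$$

Condition on the revealed variables. Let $v=m+\varsigma g$ and $v'=m+\varsigma g'$ be independent posterior draws. Expanding their inner product gives, for all $k\ge1$,
$$\|v^\top v'\|_k\le\|m\|^2+c\sqrt k\,\varsigma\|m\|+ck\varsigma^2\sqrt d\le ck\left(\|m\|^2+d^{-1/2}\right).$$
Thus $\mathbb E|v^\top v'|^k/k!\le r^{2k}$, where $r^2=c(\|m\|^2+d^{-1/2})$.

Given $s_i=s$, the density of $z_i$ relative to the standard gaussian measure is
$$\Lambda_s(z)=\mathbb E_v\exp(sv^\top z-s^2\|v\|^2/2).$$
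Its Hermite component of degree $k$ is $s^kh_k$, where $h_k$ does not depend on $s$ and $\|h_k\|_2^2=\mathbb E(v^\top v')^k/k!\le r^{2k}$. We claim that, for every $s$,
$$\Big\|\Lambda_s-\sum_{k<K}s^kh_k\Big\|_1\le C|rs|^K.$$
If $|rs|\le1/2$, then $\|\Lambda_s\|_2^2=\mathbb E\exp(s^2v^\top v')$ is finite, so the Hermite series converges and we can sum its tail. If $|rs|>1/2$, then the left side is at most $1+\sum_{k<K}|rs|^k\le C|rs|^K$.

The polynomial part has the same integral under $\mu_0$ and $\mu_1$. So the two conditional laws of $z_i$ are within $Cr^K$ in total variation. Averaging over the revealed variables gives $C\,\mathbb Er^K\le C/d$. ∎

The next lemma supplies laws with matching moments. It is proved in Appendix B.

**Lemma 12.** *Let $f:\mathbb R\to\mathbb R$ be real analytic, convex, Lipschitz and not affine, with $f''$ bounded.*

1. *For every $K$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ that have the same moments of orders below $K$ and satisfy $\int f\,d\nu_0\ne\int f\,d\nu_1$.*
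2. *If $\sum_p1/M_p<\infty$, there are laws $\nu_0,\nu_1$ on $\mathbb R$ that have the same moments of all orders and satisfy $\int f\,d\nu_0\ne\int f\,d\nu_1$. Moreover, for some $A<\infty$,*
$$\int(|s|-1)_+^p\,d\nu_i(s)\le A(M_p/4)^p\qquad\text{for all }p\ge1\text{ and }i=0,1.$$

We can now finish the proof of Theorem 4. Let $\ell$ be a classification loss, and put $f_w(s)=\mathbb E\,\ell(w(s+g))$, where $g\sim\mathcal N(0,1)$.

The convex function $w\mapsto f_w(1)$ has derivative $\ell'(0)<0$ at zero, so its minimizers on $[-1,1]$ are positive. There is only one of them. Otherwise $w\mapsto\ell(wt)$ would be affine on a fixed interval of positive $w$, for every $t$. Then $\ell$ would be affine on $[0,\infty)$ with negative slope, contradicting $\ell\ge0$.

Call the minimizer $w^*$ and put $f=f_{w^*}$. This is the gaussian smoothing of a convex, Lipschitz, non-affine function, so Lemma 12 applies. Take $\nu_0,\nu_1$ from either part of that lemma, and set
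$$\mu_i=(1-\eta)\delta_1+\eta\nu_i,\qquad V_i=\min_{|w|\le1}\int f_w\,d\mu_i,$$
where $\delta_1$ is the point mass at $1$. As $\eta\to0$, the minimizers converge to $w^*$, and so
$$V_i=(1-\eta)f(1)+\eta\int f\,d\nu_i+o(\eta).$$
Fix $\eta>0$ so small that $V_0\ne V_1$ and, in the case of Part 2, $\eta A\le1$. Then $\|s\|_p\le1+M_p/4$ under both $\mu_i$.

Whenever $\|v\|\le2$, the distribution (4) belongs to $\mathcal P_d^+(M)$. Indeed, $\mathbb E zz^\top\succeq I$, and for unit $u$,
$$\|u^\top z\|_p\le2+M_p/2+\sqrt p\le M_p.$$
By Jensen's inequality, removing the component of $\theta$ orthogonal to $v$ cannot increase $L(\theta)$. Since $\|v\|\to1$ in probability, $L^*\to V_i$ in probability under the $i$th prior.

Take $\epsilon=|V_0-V_1|/4$. Lemma 11 gives $n^+(d,\epsilon)>d^{1-2/K}$ for large $d$. With Lemma 12(2), the same $\epsilon$ works for every $K$, which proves Theorem 4(2). With Lemma 12(1), $\epsilon$ depends on $K$, and we obtain the last assertion of the theorem.

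### A chain of hidden directions

It remains to prove Theorem 5(2). Fix a large integer $J$, and put
$$a=J^{-2},\qquad b=\frac1{16J},\qquad\sigma=J^{-5}.$$
Set aside one coordinate vector $e_0$ and $J$ disjoint blocks of $D=\lfloor(d-1)/J\rfloor$ further coordinates. Draw hidden vectors $v_1,\ldots,v_J$, with $v_j$ supported on block $j$. Their entries in these blocks are independent, equal to $0$ with probability $1/2$ and to each of $\pm\sqrt{2/D}$ with probability $1/4$. Thus $\|v_j\|^2\le2$, and $\|v_j\|\to1$ in probability.

Let $g\sim\mathcal N(0,I-e_0e_0^\top)$ and $v_{J+1}=0$. Each example has one of the following types.

| Type | Probability | Value of $z$ |
|---|---|---|
| background | $1/3$ | $-2e_0+g$ |
| anchor | $1/3$ | $2(1-a)e_0+v_1/(4J)+\sigma g$ |
| link $j$, for $1\le j\le J$ | $1/(3J)$ | $2e_0+sv_j+tv_{j+1}+\sigma g$ |

The noise $g$ and the pair $(s,t)$ are drawn afresh for each example.

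For $j<J$, the pair $(s,t)$ equals each of $\pm(1,-1)$ with probability $b^2/8$, each of $\pm(b,b)$ with probability $1/8$, and zero otherwise. This law is symmetric, and the points $\pm(b,b)$ are included to make $\mathbb E\,st=0$.

The two priors differ only in link $J$, where $t=0$. Under $H_0$, $s$ equals each of $\pm b$ with probability $1/8$. Under $H_1$, $s$ equals each of $\pm1$ with probability $b^2/8$. In both cases $s=0$ otherwise. These two laws have the same first three moments.

The background examples give $\mathbb Ezz^\top\succeq I/3$. Also, $\|u^\top z\|_p\le4+\sqrt p\le M_p$ for unit $u$. So all of these distributions belong to $\mathcal P_d^+(M)$.

**Lemma 13.** *For the hinge loss and all large $J$, there is a number $V$ such that, with probability tending to one, $L^*\le V$ under $H_0$ and $L^*\ge V+2^{-13}J^{-4}$ under $H_1$.*

*Proof.* Setting $\sigma=0$ and normalizing the $v_j$ changes $L$ on the unit ball by at most $J^{-5}+o(1)$, so we work with that simplification. Write $\beta=1-2\theta^\top e_0$ and $\theta_j=\theta^\top v_j$. The identity $r_+=r+(-r)_+$, applied to the background and link terms, gives
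$$3L(\theta)-2=\mathbb E(\theta^\top g-2+\beta)_++\Big(a+(1-a)\beta-\frac{\theta_1}{4J}\Big)_++\frac1J\sum_{j=1}^J\mathbb E(s\theta_j+t\theta_{j+1}-\beta)_+.$$

Under $H_0$, take $\theta=\frac{1-a}2e_0+\frac8J\sum_jv_j$. This vector lies in the unit ball for large $J$, and it has $\beta=a$. All terms but the first vanish. Since $\theta^\top g$ has variance $64/J$, we get $3L^*-2\le e^{-J/128}$.

Under $H_1$, the $j$th summand is at least $\frac{b^2}8(\theta_j-\theta_{j+1}-\beta)_++\frac12(-\beta)_+$. Define
$$A_1=a+(1-a)\beta-\frac{\theta_1}{4J},\qquad A_2=\frac{\theta_1}J-\beta,\qquad A_3=-\beta.$$
The differences telescope and $\theta_{J+1}=0$, so $3L(\theta)-2\ge\frac{b^2}8\sum_i(A_i)_+$. Because $A_1+\frac14A_2+(\frac34-a)A_3=a$, we have $\sum_i(A_i)_+\ge a$. Hence $3L^*-2\ge ab^2/8=2^{-11}J^{-4}$. ∎

### Decay of the overlaps

Two conditionally independent draws of the hidden variables from their posterior are called *replicas*. We mark the second with a prime. The following cavity inequality bounds the inner product of two replicas. It is proved in Appendix C.

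**Lemma 14.** *Let $\omega_1,\ldots,\omega_N,\zeta$ be independent, with $\Pr(\omega_i=0)\ge1/2$. Suppose that we observe a function of $\zeta$, together with*
$$Y_i=m_i(\omega_i,\zeta)+g_i\qquad(1\le i\le N).$$
*Here the $g_i$ are standard gaussian vectors, independent of each other and of everything else, and the $m_i$ are bounded with $m_i(0,\zeta)=0$. Let $U_i=U_i(\omega_i)\in[-1,1]$, and define*
$$\Psi_i(\zeta,\zeta')=\mathbb E_{\omega,\omega'}\left[U_i(\omega)U_i(\omega')\exp\left(m_i(\omega,\zeta)^\top m_i(\omega',\zeta')\right)\right],$$
*where $\omega,\omega'$ are independent draws from the prior of $\omega_i$. Then, for even $p$, replicas given all the observations satisfy*
$$\Big\|\sum_iU_iU_i'\Big\|_p\le C\Big(\sqrt N+N\max_{|I|=p}\max_{i\in I}\|\Psi_i(\zeta_I,\zeta_I')\|_p\Big).$$
*Here $\zeta_I,\zeta_I'$ are replicas given all the observations except $(Y_i)_{i\in I}$, and $C$ depends only on $p$.*

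Return to the chain. The types of the examples have the same law under both priors, so we reveal them and condition on them. We discard the background examples, which carry no information. We also allow each example from link $J$ to follow either of its two laws, according to an arbitrary fixed assignment. The constants below are uniform over the types and this assignment.

Let $\xi_j\in[-1,1]^n$ list the coefficients of $v_j$ in the examples. For two replicas, define the *overlaps*
$$R_j=v_j^\top v_j',\qquad S_j=\xi_j^\top\xi_j'.$$
We have $\mathbb ER_j^p=\mathbb E\|\mathbb E[v_j^{\otimes p}\mid\text{data}]\|^2$, and likewise for $S_j$. By Jensen's inequality, deleting observations cannot increase these moments. In applying Lemma 14, we may therefore bound even moments of the overlaps of $\zeta_I,\zeta_I'$ by those of $R_j$ and $S_j$.

**Lemma 15.** *Let $\alpha=3^{1-J}/2$. If $n\le d^{1-\alpha}$, then $\|R_J\|_4\le Cd^{-1/2}$.*

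*Proof.* Let $p$ be even, and divide the data by $\sigma$. We apply Lemma 14 twice, first to coordinates and then to examples.

First let the $\omega_i$ be the $D$ entries of $v_j$. Let $Y_i$ be the corresponding column of the data, and let $\zeta$ contain the other hidden variables and the other columns. Then $m_i=\omega_i\xi_j/\sigma$. With $U_i=\sqrt{D/2}\,\omega_i$, we get
$$\Psi_i=\tfrac14\sinh\left(\frac{2S_j}{\sigma^2D}\right).$$
Since $|S_j|\le n\le d$, this is at most $C|S_j|/d$ in absolute value. As $R_j=\frac2D\sum_iU_iU_i'$, we obtain
$$\|R_j\|_p\le C\left(d^{-1/2}+\|S_j\|_p/d\right).\tag{5}$$
In particular, $\|R_j\|_p\le Cd^{-\alpha}$ for every $j$.

Next fix $j\ge2$. Only links $j-1$ and $j$ contribute to $S_j$. Let the $Y_i$ be the examples of these two types, let $\omega_i$ be the pair $(s,t)$ of example $i$, and let $\zeta$ contain the hidden vectors and the other examples. Take $U_i$ to be the coefficient of $v_j$, and let $W_i$ be the other member of the pair. Expanding the exponential gives
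$$\Psi_i=\sum_{k,l\ge0}\frac{R_j^kR_{j\pm1}^l}{k!\,l!\,\sigma^{2k+2l}}\left(\mathbb E\,U_i^{k+1}W_i^l\right)^2,$$
where the sign depends on the link, and $R_{J+1}=0$.

Symmetry gives $\mathbb EU_i=\mathbb EU_iW_i^2=0$, and the construction gives $\mathbb EU_iW_i=0$. So the terms with $k=0$ and $l\le2$ vanish. Since $|R_l|\le2$ for all $l$,
$$|\Psi_i|\le C\left(|R_j|+|R_{j-1}|^3+|R_{j+1}|^3\right).$$
Lemma 14 now gives
$$\|S_j\|_p\le C\sqrt n+Cn\left(\|R_j\|_p+\|R_{j-1}\|_{3p}^3+\|R_{j+1}\|_{3p}^3\right).$$
Substitute this in (5). Because $n/d\to0$, the term $\|R_j\|_p$ on the right can be absorbed on the left, and
$$\|R_j\|_p\le C\left(d^{-1/2}+\|R_{j-1}\|_{3p}^3+\|R_{j+1}\|_{3p}^3\right)\qquad(2\le j\le J).$$
Induction on $k=1,\ldots,J$ shows that $\|R_j\|_p\le Cd^{-3^{k-1}\alpha}$ for all $j\ge k$ and all even $p$. The case $k=J$ is the lemma. ∎

To finish the proof of Theorem 5(2), pass from $H_0$ to $H_1$ by changing one example from link $J$ at a time. Given the other examples, let $\Lambda_0$ and $\Lambda_1$ be the two densities of the changed example, relative to its law when $s=0$. Let $\Delta_k$ be the difference between the $k$th moments of the two laws of $s$. With $R_J$ denoting the overlap of replicas given the other examples,
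$$\mathbb E\|\Lambda_0-\Lambda_1\|_2^2=\mathbb E\sum_{k\ge4}\frac{\Delta_k^2R_J^k}{k!\,\sigma^{2k}}\le C\,\mathbb ER_J^4\le Cd^{-2}.$$
Each change therefore costs at most $C/d$ in total variation, and the total cost is at most $Cn/d\to0$.

By Lemma 13, $\gamma^+(\epsilon)\le3^{1-J}/2$ whenever $J$ is large and $3\epsilon\le2^{-13}J^{-4}$. Taking the largest such $J$ completes the proof.

## 6 Conclusions and Further Work

Estimating the optimal risk of a linear classifier from a sublinear sample requires no model for the labels and no knowledge of the covariance. Among classes defined by moment bounds on projections, a polynomial saving at every accuracy is available exactly under Carleman's condition. The saving can be very small, and for the hinge loss this is unavoidable.

Some quantitative questions remain. For the hinge loss, our bounds place $\log(1/\gamma(\epsilon))$ between $\epsilon^{-1/4}$ and $\epsilon^{-2}\log(1/\epsilon)$, up to constants, and we do not know the correct power. We have not determined the order of the saving for the logistic loss, or the best exponent in Corollary 7. Our estimator uses a very large, though fixed, number of independent batches, and a practical version would have to reuse its data.

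## A Proof of Lemma 8

The first claim follows from a classical duality argument. We use Carleman's theorem [1]: a finite positive measure on $\mathbb R$ whose moments $m_k$ satisfy $\sum_km_{2k}^{-1/(2k)}=\infty$ is determined by those moments.

Define the continuous weight
$$W(t)=1+\sum_{p\ge1}\left(\frac{|t|}{4M_{2p}}\right)^p.$$
Every $s$ in the lemma satisfies $\|W(s)\|_2\le1+\sum_p2^{-p}=2$.

We claim that the functions $\pi/W$, with $\pi$ a polynomial, are dense in $C_0(\mathbb R)$. If not, some nonzero finite signed measure $\lambda$ annihilates them. The positive and negative parts of $\lambda/W$ then have the same moments, and these satisfy $m_{2k}\le|\lambda|(\mathbb R)(4M_{4k})^{2k}$. Since $M$ is nondecreasing, $\sum_k1/M_{4k}=\infty$. By Carleman's theorem the two parts are equal, a contradiction.

Since $f/W\in C_0(\mathbb R)$, some polynomial satisfies $|f-\pi|\le\delta W/2$ everywhere. This proves the first claim.

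For the second, assume that $f(0)=0$, fix a degree $q\ge1$, and put $A=8M_{2q}$. Jackson's theorem [10] says that a $1$-Lipschitz function on $[-A,A]$ is uniformly within $cA/q$ of a polynomial $\pi$ of degree at most $q$. Chebyshev's growth bound [10] gives $|\pi(t)|\le(2|t|/A)^q\max_{[-A,A]}|\pi|$ for $|t|\ge A$. Hence, on the whole line,
$$|f(t)-\pi(t)|\le cA/q+cA(2|t|/A)^q.$$
It follows that $\|f(s)-\pi(s)\|_2\le cA(1/q+2^{-q})$. When $M_p=B\sqrt p$, this is at most $c/\sqrt q$. ∎

## B Proof of Lemma 12

If $f$ were a polynomial on $[-1,1]$, then by analyticity it would be a Lipschitz polynomial on $\mathbb R$, and hence affine. So $f$ has a nonzero divided difference of order $K$ with nodes in $[-1,1]$. This divided difference is a signed measure that annihilates polynomials of degree below $K$. Its normalized positive and negative parts prove Part 1.

For Part 2 we use the infinite convolution from the proof of the Denjoy–Carleman theorem [14, Section 1.3]. Let $u_{-1},u_0,u_1,\ldots$ be independent and uniform on $[0,2]$, and put
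$$Q=u_{-1}+u_0+\sum_{p\ge1}\frac{4u_p}{M_p},\qquad h(s)=\mathbb E\,e^{\mathrm isQ}.$$
The variable $Q$ is bounded and nonnegative, and every neighborhood of zero has positive probability. Since $M$ is nondecreasing,
$$|h(s)|=\frac{\sin^2s}{s^2}\prod_{j\ge1}\left|\frac{\sin(4s/M_j)}{4s/M_j}\right|\quad\text{satisfies}\quad|s|^p|h(s)|\le\frac{\sin^2s}{s^2}\left(\frac{M_p}4\right)^p.\tag{6}$$
So $Q$ has an infinitely differentiable density. This density vanishes on $(-\infty,0)$, and hence all of its derivatives vanish at zero. By Fourier inversion, $\int s^kh(s)\,ds=0$ for every $k\ge0$.

Let $H(t)=\int f(s+t)h(s)\,ds$ and $\chi(r)=\int f''(s)e^{\mathrm irs}\,ds$. The function $f''$ is nonnegative and integrable, with positive integral, so $\chi$ is nonzero near the origin. By Fubini's theorem,
$$H''(t)=\mathbb E\left[\chi(Q)e^{-\mathrm itQ}\right].$$
This is the Fourier transform of a nonzero measure with compact support. It is therefore entire and not identically zero, so $H(t_0)\ne0$ for some $t_0\in[0,1]$.

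Let $h_0$ be the real or the imaginary part of $h(\cdot-t_0)$, chosen so that $\int fh_0\ne0$. All moments of $h_0$ vanish. Let $\nu_0$ and $\nu_1$ have densities proportional to its positive and negative parts. They have equal moments and different integrals of $f$. The last bound in the lemma follows from (6) and $(|s|-1)_+\le|s-t_0|$. ∎

## C Proof of Lemma 14

Let $\psi$ denote the maximum in the statement. Fix $I$ with $|I|=p$, and condition on all the observations except $Y_I=(Y_i)_{i\in I}$. Under this conditioning, the variables $(\omega_i)_{i\in I}$ keep their prior law and are independent of $\zeta$. Write $\langle\cdot\rangle$ for the conditional average over these variables and $\zeta$. Put
$$U=\prod_{i\in I}U_i,\qquad\Lambda=\prod_{i\in I}\exp\left(m_i^\top Y_i-\|m_i\|^2/2\right).$$

Relative to the standard gaussian measure, $Y_I$ has density $\langle\Lambda\rangle$. The posterior mean of $U$ given all the observations is $\langle U\Lambda\rangle/\langle\Lambda\rangle$.

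When $\omega_i=0$ for all $i\in I$, we have $\Lambda=1$. Thus $\langle\Lambda\rangle\ge2^{-p}$ for every value of $Y_I$. Writing $\mathbb E_0$ for the expectation over a standard gaussian $Y_I$, the conditional second moment of the posterior mean is
$$\mathbb E_0\frac{\langle U\Lambda\rangle^2}{\langle\Lambda\rangle}\le2^p\,\mathbb E_0\langle U\Lambda\rangle^2.$$
Expand the square using two independent copies of the hidden variables, for which $\mathbb E_0[\Lambda\Lambda']=\prod_{i\in I}\exp(m_i^\top m_i')$. Removing the conditioning and applying Hölder's inequality gives
$$\mathbb E\prod_{i\in I}U_iU_i'\le2^p\,\mathbb E\prod_{i\in I}\Psi_i(\zeta_I,\zeta_I')\le(2\psi)^p.\tag{7}$$

It remains to account for repeated indices. Put $w_i=U_iU_i'$ and $W=\sum_iw_i$. Let $E$ be the sum of $w_{i_1}\cdots w_{i_p}$ over ordered tuples of distinct indices.

By Newton's identities, $W^p-E$ is a fixed linear combination of products of the power sums $\sum_iw_i^k$. Each product has total degree $p$ and at least one factor with $k\ge2$. Such a factor is at most $N\le N^{k/2}$ in absolute value. By Young's inequality,
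$$|W^p-E|\le C\sum_{r=0}^{p-2}|W|^rN^{(p-r)/2}\le\tfrac12W^p+CN^{p/2}.$$
Together with (7), this gives $\mathbb EW^p\le2(2N\psi)^p+CN^{p/2}$. Taking $p$th roots proves the lemma. ∎
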